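# Nearly Tight Time Bounds for Ridesharing with Stop Constraint on Inverse Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A personal vehicle has few seats, so it is natural to ask how fast rides can be matched when the largest capacity $K$ is small. This paper studies the ridesharing problem with stop constraint of Gu, Liang and Zhang. There are $l$ trips with a common destination and time window, drivers follow fixed paths without detour, and each driver limits the number of pick-up stops. We consider instances whose paths form an inverse tree, for which a $\frac{K+2}{2}$-approximation of the number of drivers is known. Let $M$ be the input size. Assuming the Strong Exponential Time Hypothesis, we prove for every fixed $K\ge14$ and $\eta>0$ that neither the number of drivers nor their total travel distance can be minimized in $O(M+l^{K-11-\eta})$ time. This holds even on a single road with one stop per driver. For fixed $K$, we minimize the number of drivers in $O(M)+l^{K+2+o(1)}$ time, so the exponent is determined up to an additive constant. We also give, for both objectives, a $(1+\varepsilon)$-approximation in $O(M)+f(K)\,l\,(\log l/\varepsilon)^{O(K)}$ time. Under the Exponential Time Hypothesis, the exponent of $1/\varepsilon$ cannot be reduced to $o(K)$.

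## 1 Introduction

Commuters who travel to the same campus or workplace can take cars off the road by riding together. In the model of Gu, Liang and Zhang [8, 9, 10], each trip comes with its own vehicle. Some trips are chosen as *drivers*, and the others ride with them as *passengers*. The goal is to minimize either the number of drivers or the total distance they travel. The complexity of the two problems has been studied through five conditions:

1. The trips share a destination (or share a source).
2. No driver makes a detour.
3. Every trip has one preferred path.
4. Every driver accepts as many pick-up stops as the vehicle has passenger seats.
5. The trips share a time window.

With all five conditions and a transitive serve relation, both problems are solvable in polynomial time [9]. Dropping Condition (4) gives the *ridesharing problem with stop constraint*. It is proved in [10] that neither objective then has a constant-factor approximation unless P = NP. The same paper approximates the number of drivers within $\frac{K+2}{2}$, where $K$ is the largest capacity. One of its algorithms builds on the carpool matching algorithm of Kutiel and Rawitz [15]. A faster one takes $O(M+l^2)$ time on an input of size $M$ with $l$ trips, when the serve relation is described by an inverse tree.

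The hardness proof in [10] encodes the numbers of a 3-partition instance as capacities, so it says nothing about small vehicles. In its instances all drivers start upstream of all passengers. Deciding whether every seat can be filled is then a makespan problem on related machines, which is solvable in $f(K)M^{O(1)}$ time [13]. Later work has treated other ridesharing objectives [7] and the parameterized complexity of vehicle routing [6]. To our knowledge, the complexity of the stop constraint on inverse trees was open both for fixed $K$ and with $K$ as a parameter.

We prove the following results for inverse-tree instances. ETH and SETH denote the Exponential Time Hypothesis and its strong form.

1. Under SETH, for every fixed $K\ge14$ and $\eta>0$, neither objective can be minimized in $O(M+l^{K-11-\eta})$ time. Both problems are also W[2]-hard with parameter $K$. The hard instances lie on a single road and allow one stop per driver. Like those of [10], they contain trips of capacity zero.
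2. For fixed $K$, the number of drivers can be minimized in $O(M)+l^{K+2+o(1)}$ time, and the total distance in polynomial time. Thus, under SETH, the optimal exponent for the number of drivers lies between $K-11$ and $K+2$.
3. For both objectives, ratio $1+\varepsilon$ is achievable in $O(M)+f(K)\,l\,(\log l/\varepsilon)^{O(K)}$ time. Under ETH, it is not achievable in $f(K)(1/\varepsilon)^{o(K)}M^{O(1)}$ time.

The first item is the main result. Its proof uses the vehicles that are still empty as a memory, with one counter for each capacity. To reach exponent $K-O(1)$, all but a constant number of the capacities must store independent data. We therefore cannot space the capacities apart, or pair each counter with its complement. Instead we read the memory by shifting all of it by one capacity and then shifting it back. A conservation law certifies that the whole memory was moved.

The route from SETH through set cover is due to Pătraşcu and Williams [20]. The closest lower bound we know is that of Künnemann et al. [14] for bounded vector addition systems with states. It has exponent $d-O(1)$ in dimension $d$ under a hyperclique hypothesis. Those systems come with a finite control and freely chosen transitions, which we have to build from seat counts. Certifying many zero tests by one sum is in the spirit of the controlling counter of Czerwiński and Orlikowski [4].

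**Application to scheduling.** Makespan minimization on identical machines is fixed-parameter tractable in the largest processing time $p_{\max}$ [18]. With inclusive processing sets, where each job may use a suffix of the list of machines, it has a polynomial-time approximation scheme [19]. Our construction shows that this version is W[2]-hard in $p_{\max}$.

Section 2 fixes the notation. Section 3 proves the lower bounds. Sections 4 and 5 present the exact algorithm and the approximation scheme, and Section 6 lists open questions.

## 2 Preliminaries

An instance $(G,R)$ consists of a road network $G$ with nonnegative edge lengths and a set $R$ of $l$ trips with a common destination $D$. Trip $i$ has the following parameters.

| Parameter | Meaning |
|---|---|
| $s_i$ | the vertex where $i$ starts |
| $P_i$ | the path from $s_i$ to $D$ that $i$ follows as a driver |
| $n_i\ge0$ | the number of passenger seats |
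| $\delta_i\ge0$ | the limit on pick-up stops |

The common time window imposes no further restriction. A driver $i$ may carry at most $n_i$ passengers. Their sources must lie on $P_i$, and at most $\delta_i$ distinct vertices other than $s_i$ may occur among these sources. A *solution* chooses a set $S$ of drivers and assigns every other trip to a driver. Its cost is either $|S|$ or the total length of the paths $P_i$ with $i\in S$. We write OPT for the minimum cost and $K=\max_i n_i\ge1$. The input size $M$ includes the paths.

We call $(G,R)$ an *inverse-tree instance* if $P_j$ is a subpath of $P_i$ whenever $s_j$ lies on $P_i$. This holds when $G$ is a tree, and when the $P_i$ are unique shortest paths. A *single road* is a path $G$ with $D$ at one end.

For an inverse-tree instance we use the meta graph $\Gamma$ of [10], which can be built in $O(M)$ time. Its nodes are the sources and $D$. Each node other than $D$ has one outgoing arc, to the next node on its path. Let $R(\mu)$ be the set of trips starting at $\mu$. Let $A^*_\mu$ be the set of nodes from which $\mu$ is reachable, including $\mu$.

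Let $w_\mu$ be the cost of one driver starting at $\mu$. It equals $1$ for the first objective and the length of the driver's path for the second. In both cases $w$ does not increase along arcs.

The letter $f$ denotes a computable function that may change between occurrences. Arithmetic on lengths takes unit time. ETH and SETH are as in [12]. SETH implies that, for every $\eta>0$, satisfiability of CNF formulas with $n$ variables and $m$ clauses cannot be decided in $2^{(1-\eta)n}m^{O(1)}$ time.

We reduce from *$k$-Set Cover* in the following form. The input is a set $U$ of $m\ge1$ elements and subsets $F_{i,j}\subseteq U$ for $1\le i\le k$ and $1\le j\le N$. The question is whether $F_{1,x_1}\cup\dots\cup F_{k,x_k}=U$ for some $x_1,\dots,x_k$. This problem contains Dominating Set. Hence it is W[2]-hard in $k$ [5], and under ETH it has no $f(k)(Nm)^{o(k)}$-time algorithm [2, 3].

## 3 Lower bounds for stop constraint condition

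We first show that a single road can execute a simple kind of nondeterministic program. We then write such a program for $k$-Set Cover.

### 3.1 From token programs to ridesharing instances

A *token* has a type in $\{0,\dots,K-1\}$. Tokens of types $0$ and $1$ are called *bits*. A *program* is a sequence of instructions acting on a pool of tokens, which is initially empty. There are two kinds of instruction.

- $\mathrm{put}(t)$ adds a token of type $t$. We write $\mathrm{put}(t_1,t_2,\dots)$ for consecutive puts.
- $\mathrm{take}_r(e)$, where $r\in\{0,1,2\}$ and $r+2\le e\le K-1$, removes $r$ bits and one non-bit token such that the $r+1$ types sum to $e$. The tokens may be chosen freely subject to this rule.

A *run* is a sequence of choices that executes every instruction. A sequence of instructions is *balanced* if, with sums over its instructions,

$$
\#\text{puts}=\sum_{\text{takes}}(r+1),\qquad
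\#\text{puts of bits}=\sum_{\text{takes}}r,\qquad
\sum_{\text{puts}}t=\sum_{\text{takes}}e. \tag{3.1}
$$

A run of a balanced program ends with an empty pool.

Given a balanced program with $J$ instructions, $B$ of which are puts, construct $(G,R)$ as follows.

- $G$ is the path $v_1,\dots,v_J,D$. The last edge has length $4J^2$, and the other edges have length $1$.
- If instruction $j$ is $\mathrm{put}(t)$, one trip of capacity $K-t$ starts at $v_j$.
- If instruction $j$ is $\mathrm{take}_r(e)$, then $(r+1)K-e$ trips of capacity $0$ start at $v_j$.
- Every trip has stop limit $1$.

Note that $B\le J\le l\le3KJ$ and $M=O(l^2)$.

**Lemma 3.1.** *The instance $(G,R)$ has a solution with at most $B$ drivers if and only if the program has a run. In that case every $(1+\frac1{2l})$-approximate solution, for either objective, has at most $B$ drivers.*

*Proof.* Identify each token with the trip created by its put. Given a run, send each such trip to the vertex of the take that removes its token. The $r+1$ drivers sent to $\mathrm{take}_r(e)$ have $(r+1)K-e$ seats in total, so they serve all trips there. This solution has $B$ drivers.

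Conversely, let $S$ be the drivers of a solution with $|S|\le B$. By the first and third equations of (3.1), the total capacity equals the number of zero-capacity trips. Therefore

$$
l\le |S|+\sum_{i\in S}n_i\le B+\sum_{i\in R}n_i=l .
$$

So $S$ consists of exactly the $B$ trips of positive capacity, and every seat is filled. Each driver is alone at its source and may stop once. Hence it fills its vehicle at the vertex of one later take.

The vertex of $\mathrm{take}_r(e)$ holds more than $rK$ trips, so at least $r+1$ drivers stop there. By the first equation of (3.1), exactly $r+1$ do. Their vehicles are full, so their types sum to $e$. Since $e>r+1$, at most $r$ of them are bits. By the second equation, exactly $r$ are. The solution thus describes a run.

Now suppose that a run exists. For the number of drivers, the last claim follows from $(1+\frac1{2l})B<B+1$. For the distance, every trip has length between $4J^2$ and $4J^2+J$. An approximate solution therefore costs at most

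$$
\Big(1+\frac1{2J}\Big)\Big(1+\frac1{4J}\Big)4J^2B<\Big(1+\frac1J\Big)4J^2B\le4J^2(B+1),
$$

so it has at most $B$ drivers. ∎

### 3.2 A program for set cover

Fix a $k$-Set Cover instance and let $K=k+11$. The types have the following roles.

| Types | Role |
|---|---|
| $0,1$ | bits, present only inside gadgets |
| $2,4$ | a *switch* token, off at type $2$ and on at type $4$ |
| $3$ | never put |
| $5,6,7$ | *work* tokens |
| $\langle i\rangle=8+i$ for $0\le i\le k+2$ | *data* tokens in *slot* $i$ |

We use four gadgets. In Move we require $6\le a\le K-1$, $5\le c\le K-2$ and $a\ne c+1$. In Step we require $9\le a\le K-1$.

$$
\begin{aligned}
\mathrm{Move}(a,c):\quad&\mathrm{put}(0,1,a-1,c+1);\ \mathrm{take}_1(a);\ \mathrm{take}_1(c+1).\\
\mathrm{Step}(a):\quad&\mathrm{put}(0,0,1,1,6,a-1);\ \mathrm{take}_2(4);\ \mathrm{take}_1(6);\\
&\mathrm{put}(0,1,2,4);\ \mathrm{take}_2(4);\ \mathrm{take}_1(a).\\
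\mathrm{Miss}:\quad&\mathrm{put}(0,0,1,1,2,6,6);\ \mathrm{take}_2(4);\ \mathrm{take}_1(6);\ \mathrm{take}_1(6).\\
\mathrm{Hit}:\quad&\mathrm{put}(0,0,1,1,2,7);\ \mathrm{take}_2(4);\ \mathrm{take}_2(7).
\end{aligned}
$$

**Lemma 3.2.** *Each gadget is balanced. Suppose that the pool has no token of type $0$, $1$ or $3$ and, in the case of Step, has exactly one switch token. Then the possible net effects are exactly the following. A replacement can be executed if and only if the pool contains the tokens to be replaced.*

*(a) $\mathrm{Move}(a,c)$ either does nothing or replaces $\{a,c\}$ by $\{a-1,c+1\}$.*

*(b) $\mathrm{Step}(a)$ does nothing if the switch is off. It must replace $\{a,5\}$ by $\{a-1,6\}$ if the switch is on.*

*(c) Miss either does nothing or replaces $\{4,5,5\}$ by $\{2,6,6\}$. Hit either does nothing or replaces $\{4,5\}$ by $\{2,7\}$.*

We say that a gadget *fires* when it makes its replacement.

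*Proof.* The two sides of the equations (3.1) have the common values $(4,2,a+c+1)$ for Move, $(10,6,a+14)$ for Step, $(7,4,16)$ for Miss and $(6,4,11)$ for Hit. Since type $3$ is absent, $\mathrm{take}_2(4)$ always removes either $\{0,0,4\}$ or $\{1,1,2\}$.

(a) The two takes remove either $\{1,a-1\}$ and $\{0,c+1\}$, or $\{0,a\}$ and $\{1,c\}$.

(b) Let the switch have type $2+2b$ with $b\in\{0,1\}$. The first take removes the switch and both bits of type $1-b$, leaving two bits of type $b$. The second take removes one of these and a token of type $6-b$. After the next puts, the bits are $b,b,1-b$. The third take needs two equal bits, so it removes $\{b,b,4-2b\}$. This leaves a switch of type $2+2b$ again. The last take removes the bit $1-b$ and a token of type $a-1+b$. In total, $\{6,a-1\}$ is added and $\{6-b,a-1+b\}$ is removed.

(c) If the first take removes $\{1,1,2\}$, the remaining bits are $0,0$, and the later takes remove the other tokens just put. If it removes $\{0,0,4\}$, the remaining bits are $1,1$, and each later take removes a token of type $5$. ∎

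Let $T=k(k+1)N$. The program has three parts.

**(Guess)** Put $T$ tokens of type $\langle k+1\rangle$. For $h=k+1,k,\dots,2$, execute $kN$ copies of $\mathrm{Move}(\langle h\rangle,\langle k+1\rangle)$.

**(Check)** For each $u\in U$, execute the following *stage*.

1. Put $T+2k$ tokens of type $5$.
2. For $i=1,\dots,k$:
   - $\mathrm{put}(4)$;
   - for $j=1,\dots,N$, execute $\mathrm{Step}(\langle i\rangle)$, followed by Hit if $u\in F_{i,j}$ and by Miss otherwise;
   - $\mathrm{take}_0(2)$.
3. For $i=k+1,k+2$, execute $T$ copies of $\mathrm{Move}(\langle i\rangle,5)$.
4. Execute $\mathrm{take}_0(7)$, $\mathrm{put}(7)$, and $k$ copies of $\mathrm{Move}(7,5)$.
5. Execute $T+2k$ copies of $\mathrm{take}_0(6)$.
6. Put $T$ tokens of type $6$. For $i=k+1,k,\dots,0$, execute $T$ copies of $\mathrm{Move}(6,\langle i\rangle)$. Then execute $T$ copies of $\mathrm{take}_0(5)$.

**(Clear)** Go through the Move gadgets of Guess in reverse order. For each $\mathrm{Move}(a,c)$, execute its inverse $\mathrm{Move}(c+1,a-1)$. Then execute $T$ copies of $\mathrm{take}_0(\langle k+1\rangle)$.

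The program is balanced, whatever the answer to the set cover instance. By Lemma 3.2 it suffices to check the instructions outside gadgets. They involve no bits and contain equally many puts and takes. The types in Guess and Clear cancel. Within a stage, the sum of the types put minus the sum of the types taken is $2k-(T+2k)+T=0$.

**Lemma 3.3.** *Suppose that before the stage for $u$ the pool consists of $T$ data tokens in slots $1,\dots,k+2$, with $x_i$ tokens in slot $i$. The stage can be executed if and only if $1\le x_i\le N$ for all $1\le i\le k$ and $u\in F_{1,x_1}\cup\dots\cup F_{k,x_k}$. Every execution restores the pool.*

*Proof.* Consider an execution. The hypotheses of Lemma 3.2 hold before every gadget. In iteration $i$ of line 2, the switch starts on and must end off, and no gadget turns it back on. So exactly one Hit or Miss fires, say at $j=g_i$. Consequently $\mathrm{Step}(\langle i\rangle)$ fires exactly $g_i$ times, where $1\le g_i\le N$.

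Lines 2–4 preserve the number $T+2k$ of work tokens. These all have type $5$ after line 1, and they must all have type $6$ before line 5. Hence the sum of their types rises by $T+2k$. The $k$ firings of Hit and Miss contribute $2k$, and line 4 contributes $0$. Every other firing contributes $1$ and lowers one data token by one slot. So there are exactly $T$ such lowerings.

The slots are processed in increasing order, so no data token is lowered twice. It follows that *every* data token is lowered once. In particular $g_i=x_i$ for $1\le i\le k$. Line 4 needs a token of type $7$, which only a firing Hit can leave in the pool. Thus $u\in F_{i,x_i}$ for some $i$.

In line 6 the final takes force exactly $T$ firings. The slots are now processed in decreasing order, so no data token is raised twice. Each is therefore raised once, and the pool is restored.

Conversely, suppose that the stated conditions hold. In iteration $i$ of line 2, turn the switch off at $j=x_i$. In line 3, fire $x_i$ copies for slot $i$. In line 4 a token of type $7$ is present, and we fire one Move for each Hit that fired. Each lowering uses one token of type $5$. Each fired Miss uses two, as does each fired Hit together with its Move in line 4. So the $T+2k$ tokens of type $5$ suffice, and all work tokens reach type $6$. Lines 5 and 6 can then be executed by raising every data token once. ∎

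**Lemma 3.4.** *The program has a run if and only if the $k$-Set Cover instance has a solution. The resulting ridesharing instance has largest capacity $K=k+11$ and $l=O(k^4Nm)$ trips.*

*Proof.* After Guess, the pool always consists of $T$ data tokens in slots $1,\dots,k+2$. By Lemma 3.3, all stages of a run see the same counts $x_1,\dots,x_k$, and the sets $F_{i,x_i}$ cover $U$.

Conversely, let $x_1,\dots,x_k$ describe a cover. In Guess, fire $x_1+\dots+x_{h-1}\le kN$ of the copies for each $h$. Slot $i\le k$ then receives $x_1+\dots+x_i$ tokens and passes on $x_1+\dots+x_{i-1}$, so it keeps $x_i$. Slot $k+1$ has enough tokens, since it loses at most $kN+k\cdot kN=T$. By Lemma 3.3 every stage can be executed. Clear undoes the firings of Guess and empties the pool.

Guess and Clear have $O(k^2N)$ instructions, and each stage has $O(kT)=O(k^3N)$. Each instruction creates at most $3K$ trips. A put of type $0$ creates a trip of capacity $K$. ∎

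### 3.3 Lower bound results

**Theorem 3.1.** *Consider either objective on a single road with all stop limits equal to $1$. The following hold for finding an optimal solution, and even a $(1+\frac1{2l})$-approximate one.*

*(a) Under SETH, for every fixed $K\ge14$ and $\eta>0$, there is no algorithm with running time $O(M+l^{K-11-\eta})$.*

*(b) The problem is W[2]-hard with parameter $K$. Under ETH, it has no algorithm with running time $f(K)M^{o(K)}$.*

*Proof.* By Lemmas 3.1 and 3.4, counting the drivers of such a solution decides $k$-Set Cover with $k=K-11$. The reduction takes polynomial time, which proves (b).

For (a), we have $k\ge3$ and may assume $\eta<1$. Take a CNF formula with $n$ variables and $m$ clauses, padded so that $k$ divides $n$. Split the variables into $k$ equal groups and let $N=2^{n/k}$. Let $U$ be the set of clauses, and let $F_{i,j}$ consist of the clauses satisfied by the $j$th assignment to group $i$. A cover exists exactly when the formula is satisfiable.

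As $k$ is fixed, $l=O(Nm)$, and the instance has size and construction time $O((Nm)^2)$. The assumed algorithm would decide satisfiability in time $O((Nm)^{k-\eta})=2^{(1-\eta/k)n}m^{O(1)}$, contradicting SETH. ∎

Running an approximation scheme with $\varepsilon=\frac1{2l}$ gives the next theorem.

**Theorem 3.2.** *Consider a $(1+\varepsilon)$-approximation scheme for either objective on the instances of Theorem 3.1. Under ETH, it cannot run in $f(K)(1/\varepsilon)^{o(K)}M^{O(1)}$ time. Under SETH, if it runs in $O(M+\varepsilon^{-a}l^{b})$ time for a fixed $K\ge14$, then $a+b\ge K-11$.*

**Theorem 3.3.** *Makespan minimization with inclusive processing sets is W[2]-hard with parameter $p_{\max}$. Under ETH, it has no $f(p_{\max})n^{o(p_{\max})}$-time algorithm, where $n$ is the number of jobs.*

*Proof.* Create one machine for each take, in program order. For each $\mathrm{put}(t)$, create a job of length $K-t$ that may use the machines of all later takes. For each take with $d<3K$ trips, create a filler job of length $6K-d$ that may use this machine and all later ones.

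In a schedule of makespan at most $6K$, no two fillers share a machine. Working backwards from the last machine, each filler is on its own machine. By (3.1), the remaining jobs must fill the remaining time $d$ on every machine exactly. Such schedules correspond to ridesharing solutions with $B$ drivers. Since $p_{\max}<6K$, Lemmas 3.1 and 3.4 give the theorem. ∎

## 4 An exact algorithm

A direct dynamic program would record the free seats and the remaining stops of the drivers, using $\Theta(K^2)$ counters. To use only $K$ counters, we let each driver divide its seats at its source into *blocks*, one for each later stop. Block sizes lie in $\{1,\dots,K\}$.

A *plan* at a node $\mu$ consists of:

- a set $S_\mu\subseteq R(\mu)$ of drivers, where each $i\in S_\mu$ keeps $h_i\ge0$ seats for trips of $R(\mu)$ and *offers* at most $\delta_i$ blocks of total size at most $n_i-h_i$;
- a multiset of *bought* blocks, which stand for trips that will drive alone;
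- a multiset of at most $|R(\mu)|$ *used* blocks, of total size at least $|R(\mu)|-\sum_{i\in S_\mu}(1+h_i)$.

Offered and bought blocks are said to be *created* at $\mu$. Buying is needed only in Section 5. The plan costs $w_\mu(|S_\mu|+b)$, where $b$ is the total size of the bought blocks. Its *surplus* is the vector $z_\mu\in\mathbb Z^K$ whose $a$th coordinate is the number of created blocks of size $a$ minus the number of used ones. Vector inequalities are read coordinatewise. Plans at all nodes are *feasible* if

$$
\sum_{\nu\in A^*_\mu}z_\nu\ge0\qquad\text{for every node }\mu. \tag{4.1}
$$

**Lemma 4.1.** *There are feasible plans of total cost OPT that buy no blocks. Any feasible plans can be converted into a solution of no greater cost.*

*Proof.* Take an optimal solution. Whenever a driver $i$ picks up $a\ge1$ passengers at a node $\nu\ne s_i$, let $i$ offer a block of size $a$ and let $\nu$ use one. Let $h_i$ be the number of passengers that $i$ takes at $s_i$. Every block used in $A^*_\mu$ is offered in $A^*_\mu$, so (4.1) holds.

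Conversely, process the nodes from the leaves towards $D$. By (4.1), the blocks used at $\mu$ can be matched with distinct, still unmatched blocks of the same sizes created in $A^*_\mu$. Seat the trips of $R(\mu)\setminus S_\mu$ in the kept seats and the matched blocks. Each offered block causes at most one stop. Trips seated in a bought block drive alone. The price of the block covers their cost, because $w$ does not increase along arcs. ∎

The trips of a node fall into at most $(K+1)^2$ classes according to $(n_i,\min\{\delta_i,K\})$, and each driver has at most $f(K)$ ways to divide its seats. A plan is determined by the number of drivers of each class making each choice, and the numbers of bought and used blocks of each size. Finding a cheapest plan with a prescribed surplus, or a prescribed lower bound on it, is thus an integer program with $f(K)$ variables. We minimize $|S_\mu|+b$, so all numbers in our programs are $O(Kl)$. Once the classes are counted, Lenstra's algorithm [16] solves each in $f(K)\log^{O(1)}l$ time.

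**Theorem 4.1.** *On inverse-tree instances, the number of drivers can be minimized in $O(M)+f(K)\,l^{K+2}\log^{O(1)}l$ time. The total distance can be minimized in $O(M)+f(K)\,l^{2K+1}$ time. If all trip lengths are integers at most $L$, it can also be minimized in $O(M)+f(K)\,l^{K+2}L\log^{O(1)}(lL)$ time.*

*Proof.* We use plans without bought blocks, so $z_\mu\in[-|R(\mu)|,K|R(\mu)|]^K$. For each node $\mu$, compute the set $Z_\mu$ of pairs $(z,c)$ such that $c$ is the least cost of a plan with surplus $z$. This takes $f(K)l^K$ integer programs in total.

Process $\Gamma$ from the leaves towards $D$. Form all sums of one pair from $Z_\mu$ and one pair from $X_\nu$ for each in-neighbor $\nu$ of $\mu$. Let $X_\mu$ consist of the sums $(z,c)$ with $z\ge0$. By Lemma 4.1, the least cost in $X_D$ is OPT, and a solution is recovered by tracing back. The computation needs one sumset for each arc, hence at most $l$ sumsets.

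Suppose that the weights are integers at most $L$. For the number of drivers, $L=1$. All pairs then lie in $[-l,Kl]^K\times[0,lL]$. Shift the coordinates to be nonnegative and encode each pair as an integer in mixed radix, with radices large enough to prevent carries. A sumset is then the support of a product of two polynomials of degree at most $f(K)l^{K+1}L$. The fast Fourier transform gives the first and third bounds. For arbitrary weights, keep only the least cost for each $z$ and form each sumset directly in $f(K)l^{2K}$ time. ∎

**Remark 4.1.** Some restriction on the paths is needed. By [17], it is NP-hard to decide whether jobs of lengths $1$ and $2$, each with a set of allowed machines, can give every machine load exactly $2$. In a complete road network, represent each machine by a vertex with two zero-capacity trips. Represent each job by a trip with its own source, capacity equal to its length, stop limit $1$, and a path through its allowed machines. The seat count in the proof of Lemma 3.1 then shows that minimizing the number of drivers with arbitrary paths is NP-hard already for $K=2$.

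## 5 A faster approximation scheme

We now move the exponent $O(K)$ from $l$ to $\log l/\varepsilon$. The algorithm rounds the states of a dynamic program, as in [11], over a balanced decomposition of $\Gamma$ in the style of top trees [1].

### 5.1 The algorithm

First make every in-degree at most two. To do so, replace the arcs entering a node $\mu$ by a binary tree whose new nodes have no trips and have weight $w_\mu$. The tree still has $O(l)$ nodes, and Lemma 4.1 still holds.

A *cluster* is a connected set $C$ of nodes with at most one designated *entry* node. Its *sink* is its node closest to $D$. Let $R(C)$ be its set of trips and $W(C)=\sum_{\nu\in C}w_\nu|R(\nu)|$. A *closed* cluster is a set $A^*_\mu$ and has no entry. An *open* cluster is a set $A^*_\mu\setminus A^*_\lambda$ with $\lambda\in A^*_\mu\setminus\{\mu\}$. Its entry is the out-neighbor of $\lambda$.

Starting from the whole tree, split each cluster $C$ at a *pivot* $\nu$ with $|A^*_\nu\cap C|>|C|/2$. If $C$ is closed, take the such node farthest from the sink. If $C$ is open, take the first such node on the path from the entry to the sink. The parts, some of which may be empty, are:

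- the portions $C_1,C_2$ of $C$ that end at the in-neighbors of $\nu$;
- the cluster $\{\nu\}$ with entry $\nu$, which is not split further;
- the open cluster $C_3=C\setminus A^*_\nu$.

If $C$ is closed, so are $C_1$ and $C_2$. If $C$ is open, we name them so that $C_2$ is closed or empty, and $C_1$ is empty or open with the same entry as $C$. Every part that is split further has at most $|C|/2$ nodes, except possibly the closed part $C_2$ of an open cluster. So sizes halve at least every two levels. There are $O(l)$ clusters, and each node lies in at most $H=O(\log l)$ of them.

Let $p,q\in\mathbb Z_{\ge0}^K$, with $p=0$ if $C$ has no entry. Plans on $C$ *realize* $(p,q)$ if, after $p$ is added to the surplus of the entry,

$$
\sum_{\nu\in A^*_\mu\cap C}z_\nu\ge0\quad\text{for all }\mu\in C,
\qquad\text{and}\qquad\sum_{\nu\in C}z_\nu\ge q .
$$

Thus $p$ counts imported blocks and $q$ counts exported blocks. Placing one cluster upstream of another corresponds to the operation

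$$
(p,q)\circ(p',q')=\big(p+(p'-q)^+,\ q'+(q-p')^+\big),
$$

where $(\cdot)^+$ is the coordinatewise positive part.

For $0<\varepsilon\le1$, set

$$
\gamma=\frac{\varepsilon}{3K^3(K+1)H},\qquad \pi(C)=3\gamma K^3W(C).
$$

The *grid* consists of the nonnegative integers whose binary digits after the leading $\lceil\log_2(1/\gamma)\rceil+1$ digits are all zero. Let $\underline x\le x\le\overline x$ be the grid points nearest to an integer $x\ge0$. Each differs from $x$ by at most $\gamma x$. We round vectors coordinatewise.

The algorithm computes a list of triples $(p,q,c)$ for each cluster, from small clusters to large ones. An empty part has the single triple $(0,0,0)$.

**(Pivot)** For a pivot cluster $\{\nu\}$, consider all grid vectors $p$ and $q$ with coordinates at most $|R(\nu)|$ and $2K|R(\nu)|$, respectively. List $(p,q,c)$, where $c$ is the least cost of a plan with $z_\nu\ge q-p$.

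**(Combine)** For a cluster $C$ that was split, choose one triple from each of its four parts in every possible way. Let $c$ be the sum of their costs, and compute from left to right

$$
(p,q)=(p_1,q_1+q_2)\circ(p_\nu,q_\nu)\circ(p_3,q_3). \tag{5.1}
$$

Discard the result if $C$ is closed and $p\ne0$.

**(Round)** Cap each coordinate of $q$ at $K|R(C)|$, and list $(\underline p,\overline q,c+\pi(C))$. Keep only the cheapest triple for each pair of vectors.

The output is the solution obtained from the cheapest triple of the whole tree.

### 5.2 Analysis of the algorithm

**Lemma 5.1.** *Suppose that plans of cost $c$ realize $(p,q)$ on $C$, and every coordinate of $q$ is at most $K|R(C)|$. Then plans of cost at most $c+\pi(C)$ realize $(\underline p,\overline q)$.*

*Proof.* Treat the imported blocks as created at the entry, and match the used blocks as in Lemma 4.1. For each size $a$, mark $q_a$ of the unmatched blocks as exported. Let $\mu$ be the sink. It has the least weight in $C$, so

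$$
\sum_a a\,q_a w_\mu\le K^3|R(C)|\,w_\mu\le K^3W(C). \tag{5.2}
$$

An imported block of size $a$ can be dispensed with as follows. If it is used at $\nu$, buy a replacement there for $aw_\nu$. If it is exported, buy one at $\mu$ for $aw_\mu$. Otherwise drop it for free. Each node $\nu$ uses at most $|R(\nu)|$ blocks. Together with (5.2), this bounds the sum of these prices over all imported blocks by $KW(C)+K^3W(C)\le2K^3W(C)$.

For each $a$, dispense with the $p_a-\underline{p_a}\le\gamma p_a$ cheapest imported blocks of size $a$. This costs at most $2\gamma K^3W(C)$ in total. Then buy $\overline{q_a}-q_a\le\gamma q_a$ more blocks of each size $a$ at $\mu$. By (5.2), this costs at most $\gamma K^3W(C)$. ∎

**Lemma 5.2.** *For every listed triple $(p,q,c)$ of a cluster, some plans of cost at most $c$ realize $(p,q)$. The whole tree has a listed triple of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

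*Proof.* The first claim holds for pivots by definition. Plans that realize $(p,q)$ on a cluster with an entry also realize $(p+y,q+y)$ for all $y\ge0$, since extra blocks can pass through. In (5.1), any shortage is imported through the entry of $C$, and any excess is passed on to its sink. For a closed $C$ we keep only combinations without shortage. So the plans of the four parts together realize (5.1). Capping $q$ only weakens the requirement, and Lemma 5.1 covers the rounding.

For the second claim, fix feasible plans of cost OPT that buy nothing. Let $c^*_C$ be their cost on $C$. Let $p^*_C$ be the least vector for which they realize $(p^*_C,0)$, and let $q^*_C=p^*_C+\sum_{\nu\in C}z_\nu$. These vectors exist, because (4.1) already gives the constraints that imports cannot affect. In particular $p^*_C=0$ for closed $C$.

For a pivot, the pair is $((-z_\nu)^+,z_\nu^+)$. The least vector $y$ with $y\ge p$ and $y+(q-p)\ge p'$ is $p+(p'-q)^+$. Hence the starred pairs satisfy (5.1). By induction, the coordinates of $p^*_C$ are at most $|R(C)|$, and those of $q^*_C$ are at most $K|R(C)|$.

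We claim that the list of $C$ contains a triple with

$$
p\le p^*_C,\qquad q\ge q^*_C,\qquad c\le c^*_C+\sum_{C'}\pi(C'),
$$

where $C'$ ranges over $C$ and the clusters below it in the decomposition. For a pivot, this follows from Lemma 5.1. Otherwise, combine such triples from the four parts. Decreasing the imports and increasing the exports of the parts can only decrease $p$ and increase $q$ in (5.1). So the combination satisfies the two vector inequalities and is not discarded. Capping and rounding preserve both inequalities and add $\pi(C)$ to the cost. This proves the claim.

A driver serves at most $K+1$ trips, counting itself, and none of them has greater weight than the driver. Hence $W(\Gamma)\le(K+1)\mathrm{OPT}$. The sum of all the terms $\pi(C')$ is therefore at most $3\gamma K^3HW(\Gamma)\le\varepsilon\,\mathrm{OPT}$. ∎

**Theorem 5.1.** *On inverse-tree instances, for either objective and every $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate solution can be computed in $O(M)+f(K)\,l\,(\log l/\varepsilon)^{O(K)}$ time.*

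*Proof.* The ratio follows from Lemmas 5.2 and 4.1. By induction, the listed vectors of $C$ have coordinates at most $2K|R(C)|$. The grid has $O(\gamma^{-1}\log(Kl))$ points in this range, so each list has $f(K)(\log l/\varepsilon)^{O(K)}$ triples. A pivot needs one integer program per triple, and any other cluster needs one pass over the quadruples of triples of its parts. There are $O(l)$ clusters.

To recover the plans, trace back the chosen triples and apply Lemma 5.1 once to each split cluster, from small to large. The plans on $C$ involve at most $f(K)H|R(C)|$ blocks, and each node lies in at most $H$ clusters. So the matching and sorting take $f(K)\,l\log^{O(1)}l$ time in total. ∎

Since $(\log l)^{O(K)}\le f(K)\,l$, this running time is at most $O(M)+f(K)(1/\varepsilon)^{O(K)}l^2$. By Theorem 3.2, the exponent of $1/\varepsilon$ is optimal up to a constant factor under ETH.

## 6 Conclusion

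For fixed capacity $K$ on inverse trees, the ratio $\frac{K+2}{2}$ of [10] can be lowered to $1+\varepsilon$ in near-linear time, and to $1$ in $O(M)+l^{K+2+o(1)}$ time. Under SETH and for $K\ge14$, the latter exponent cannot be lowered below $K-11$, even on a single road with one stop per driver.

Three questions remain. The first is the exact additive constant in the exponent, which matters for ordinary cars because our SETH bound starts at $K=14$. The second is the exponent for the total distance with arbitrary lengths, which under SETH lies between $K-11$ and $2K+1$. The third is whether the problem stays W[2]-hard when all vehicles have the same capacity.
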